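# Mixing Times of Markov Basis Samplers in a Partially Observed Queuing Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gibbs sampling of the hidden births and deaths in a population of $N$ individuals that is counted at $T$ times. Winner, Bernstein and Sheldon (2015) proved that their sampler for this problem is ergodic, but gave no rate. We prove mixing bounds that hold for all data, assuming that every birth–death cell has positive probability. With exact counts, their moves can need $\Omega(N)$ steps, as can any moves of degree two. An explicit basis of degree three needs only $O(\log N)$ steps from any start. With noisy counts, their pair moves already achieve $O(\log N)$. These statements hold the other model parameters fixed. For exact counts we also obtain polynomial dependence on $T$ in two settings. With exponential lifespans and any birth density, the relaxation time is $O(T^7)$ for every $N$. With Poisson arrivals, it is polynomial in $T$ whenever the cell probabilities are within a constant factor of product form.

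## 1. Introduction

We study posterior sampling for a transient population that is seen only through periodic counts. The latent variable is a table that records how many individuals arrive in one interval between surveys and leave in another. Ecologists use this model for insects (Zonneveld, 1991), and with Poisson arrivals it is the $M_t/G/\infty$ queue.

Winner et al. (2015) sample the table by choosing a direction, called a move, and resampling along the line in that direction. Their main theorem says that the moves form a Markov basis: they connect all tables consistent with the data. One step can reassign many individuals, so one may hope that very few steps are needed even in a large population. Connectivity alone does not tell us whether this is so.

Our contribution is to replace connectivity by convergence rates. For exact counts, the original basis can need a number of steps linear in $N$ (Theorem 3). We enlarge it by *transfer moves*, which merge two lifetimes in one place and split a lifetime in another. For any fixed model with positive cell probabilities, the number of steps then drops to $O(\log N)$. For noisy counts we prove the same rate for the original pair moves (Theorem 1).

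The harder question is the dependence on the number $T$ of surveys. For exact counts and exponential lifespans, the lifespan law in the experiments of Winner et al., our bound is polynomial in $T$. The proof writes the posterior in terms of uniform permutations and independent coins conditioned on their sum. For exact counts and Poisson arrivals, we obtain a polynomial bound for a broad class of lifespans (Theorem 2). That proof removes the memory of the lifespan law one dyadic scale at a time. In the remaining cases our constants are not polynomial in $T$.

## 2. Related Work

The closest result is Theorem 1 of Winner et al. (2015), which builds on Diaconis & Sturmfels (1998). We know of no earlier mixing bound for their sampler. Winner & Sheldon (2016) and Winner et al. (2017) later gave exact algorithms based on generating functions. These require the population size to be a Markov chain, and they take time polynomial in the counts.

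Line resampling with Markov bases was studied in general by Stanley & Windisch (2018), and for uniform contingency tables with a bounded number of rows by Cryan et al. (2006). Kortchemski et al. (2026) prove cutoff at order $N\log N$ for unit switches on tables of fixed shape and fixed margin proportions. By other methods, Chen & Liu (2026) approximately count integer flows with log-concave weights and polynomially bounded capacities, and OpenAI (2026) samples uniform contingency tables with margins given in binary. Our tables have factorial weights and free margins. When $N$ is fixed they also obey a constraint that is not a flow constraint.

We borrow several techniques. Couplings are converted into entropy inequalities by a theorem of Caputo & Salez (2024). Lemma 5 adapts the field dynamics comparison of Chen et al. (2021), in the localization form of Chen & Eldan (2022), together with the entropic independence argument of Anari et al. (2022). Decomposing two superposed samples into trails, as in Lemma 6, follows Jerrum & Sinclair (1989) and McQuillan (2013). Representing a real-rooted generating function by independent coins is classical (Pitman, 1997).

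## 3. Generative Model

Observation times $t_1<\dots<t_T$, with $T\ge2$, cut the real line into $L=T+1$ intervals $I_0,\dots,I_T$. Each individual has a birth time $S$ with density $f_S$ and an independent lifespan $Z$ with density $f_Z$. It belongs to the *cell* $(i,j)$, $i\le j$, if it is born in $I_i$ and dies in $I_j$. This has probability $p(i,j)$. The cell *crosses* $k$ if $i<k\le j$.

Let $\mathbf q$ be the table of cell counts, $|\mathbf q|$ the sum of its entries, and $(A\mathbf q)_k$ the sum over cells crossing $k$. The model is
$$\mathbf q\sim\mathrm{Multinomial}(N,\mathbf p),\qquad y_k\sim\mathrm{Binomial}((A\mathbf q)_k,\alpha),$$
with the $y_k$ conditionally independent and $0<\alpha\le1$. The goal is to sample $\mathbf q$ given $\mathbf y$. We assume throughout that $\mathbf y$ has positive probability and that $p_{\min}=\min_{i\le j}p(i,j)>0$. The second assumption is implicit in the theorem of Winner et al.

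To measure the memory of the lifespan law, fix $\kappa\ge1$ and positive numbers $a_i,b_j$ such that
$$a_ib_j\le p(i,j)\le\kappa\,a_ib_j\qquad(i<j).\tag{1}$$
For exponential lifespans of rate $\rho$ we can take $\kappa=1$, whatever the birth density, because with $t_{T+1}=\infty$,
$$p(i,j)=\Big(\int_{I_i}f_S(s)e^{\rho s}ds\Big)\big(e^{-\rho t_j}-e^{-\rho t_{j+1}}\big)\qquad(i<j).$$
More generally, suppose that births occur after time $t_T-W$, that $0<c_1\le f_Z\le c_2$ on $(0,W]$, and that $\Pr(Z>W)>0$. Take $a_i=\Pr(S\in I_i)$, $b_j=c_1|I_j|$ for $0<j<T$, and $b_T=\Pr(Z>W)$. Then (1) holds with
$$\kappa=\max\{c_2/c_1,\ 1/\Pr(Z>W)\}.\tag{2}$$
This value does not depend on the number or spacing of the surveys.

Our posteriors all have the following form. There is a finite set of *types* $c$, a vector $\mathbf w$ of positive weights, and a nonnegative integer matrix $G$ with no zero column. The type counts $\mathbf x$ have law
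$$\nu_{\mathbf w,\mathbf g}(\mathbf x)\ \propto\ \prod_c\frac{w_c^{x_c}}{x_c!}\quad\text{on }\{\mathbf x\ge\mathbf 0:G\mathbf x=\mathbf g\}.\tag{3}$$

**Exact counts** ($\alpha=1$). The types are the cells, $\mathbf w=\mathbf p$, and the constraints are $A\mathbf q=\mathbf y$ and $|\mathbf q|=N$.

**Noisy counts** ($\alpha<1$). A type is a cell $(i,j)$ together with the set $H\subseteq\{i+1,\dots,j\}$ of surveys at which the individual is detected. Its weight is $p(i,j)\alpha^{|H|}(1-\alpha)^{j-i-|H|}$. The constraints fix the total and the number detected at each survey. The table $\mathbf q$ is obtained by summing over $H$.

**Poisson arrivals with exact counts.** If $N\sim\mathrm{Poisson}(\lambda)$, the diagonal entries are independent of the data and of the other entries. They can be drawn directly, so we discard them. The types are the cells with $i<j$, the weights are $\lambda\mathbf p$, and the constraint is $A\mathbf q=\mathbf y$.

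## 4. Inference

We bound mixing times through an inequality that compares the entropy of the posterior with its entropy along lines.

### 4.1. Moves and Mixing

Given a list $\mathcal M$ of integer vectors, the Gibbs sampler chooses $\mathbf z\in\mathcal M$ uniformly. It then resamples $\mathbf q$ from the posterior restricted to the line $\mathbf q+\mathbb Z\mathbf z$. The mixing time $t_{\rm mix}(\varepsilon)$ is the number of steps needed to come within total variation distance $\varepsilon$ of the posterior from every start. The relaxation time is the reciprocal of the spectral gap.

For $f\ge0$ and a $\sigma$-field $\mathcal G$, write
$$\mathrm{Ent}(f\mid\mathcal G)=\mathbb E\Big[f\log\frac f{\mathbb E[f\mid\mathcal G]}\Big],\qquad \mathrm{Var}(f\mid\mathcal G)=\mathbb E\big(f-\mathbb E[f\mid\mathcal G]\big)^2.$$
Both are numbers. We omit $\mathcal G$ when it is trivial, and write $\mathrm{Ent}_{\mathbf z}f$ and $\mathrm{Var}_{\mathbf z}f$ when it is generated by the line $\mathbf q+\mathbb Z\mathbf z$. We use two standard facts.

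*Monotonicity.* Both quantities decrease when $\mathcal G$ is refined. Hence, if conditioning on auxiliary variables confines $\mathbf q$ to one line in direction $\mathbf z$, the remaining entropy of $f(\mathbf q)$ is at most $\mathrm{Ent}_{\mathbf z}f$.

*Tensorization.* For independent blocks of variables, $\mathrm{Ent}f\le\sum_b\mathrm{Ent}(f\mid\text{all blocks but }b)$.

We say that $\mathbf w$ *has entropy constant* $C$ for $\mathcal M$ if
$$\mathrm{Ent}f\le C\sum_{\mathbf z\in\mathcal M}\mathrm{Ent}_{\mathbf z}f\tag{4}$$
holds under $\nu_{\mathbf w,\mathbf g}$ for every feasible $\mathbf g$ and every $f=f(\mathbf q)\ge0$. A *variance constant* is defined in the same way, and it bounds the relaxation time by $C|\mathcal M|$. Applying (4) to $1+\eta f$ and letting $\eta\to0$ shows that an entropy constant is also a variance constant.

### 4.2. Markov Basis

Let $\mathbf e_{ij}$ be the unit vector of cell $(i,j)$. The *degree* of a move whose entries sum to zero is half its $\ell_1$ norm.

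A **pair move** is a difference of two unit vectors. The list $\mathcal M_{\rm pair}$ has one move for each unordered pair of distinct cells.

A **split** is a vector $\mathbf s_{ijk}=\mathbf e_{ij}+\mathbf e_{jk}-\mathbf e_{ik}$ with $i<j<k$. Let $\mathcal U_j$ consist of $\mathbf e_{jj}$ and the splits with middle index $j$, and let $\mathcal U=\bigcup_j\mathcal U_j$. Each member of $\mathcal U$ adds one individual and leaves $A\mathbf q$ unchanged.

A **transfer move** is a difference $\mathbf u-\mathbf u'$ of two distinct members of $\mathcal U$. The list $\mathcal M_{\rm tr}$ has one move for each unordered pair, so it contains $O(T^6)$ moves of degree at most three. It includes all the moves that Winner et al. use for exact counts: the shuffles $\mathbf e_{jj}-\mathbf e_{j'j'}$, the merge/splits $\mathbf s_{ijk}-\mathbf e_{jj}$, and the **off-diagonal cycles**
$$\mathbf e_{ij}+\mathbf e_{i'j'}-\mathbf e_{ij'}-\mathbf e_{i'j}=\mathbf s_{ijj'}-\mathbf s_{i'jj'}\qquad(i<i'<j<j').$$
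The law (3) is log-concave along any line, so their adaptive rejection method also applies to transfer moves.

Our main result treats both cases of their theorem.

**Theorem 1.** *Let $N\ge1$ be fixed and let $p_{\min}>0$.*

*(i) If $\alpha=1$, then (4) holds for $\mathcal M=\mathcal M_{\rm tr}$ with $C=5L\,\kappa^{48L^2}$.*

*(ii) If $\alpha<1$, then (4) holds for $\mathcal M=\mathcal M_{\rm pair}$ with a constant $C$ that depends only on $T$, $\mathbf p$ and $\alpha$.*

*In both cases $C$ is independent of $N$ and $\mathbf y$, and for $\varepsilon\le1/2$,*
$$t_{\rm mix}(\varepsilon)\le\Big\lceil C|\mathcal M|\log\frac{N\log(1/\omega)}{2\varepsilon^2}\Big\rceil,$$
*where $\omega=p_{\min}$ in case (i) and $\omega=p_{\min}\min(\alpha,1-\alpha)^T$ in case (ii). In particular, for exact counts and exponential lifespans, $C|\mathcal M|=O(T^7)$ with an absolute implied constant.*

We first prove (4) for specially chosen weights, and then show how to change the weights.

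### 4.3. Weights with Product Structure

We need the following case of Theorem 2 of Caputo & Salez (2024). Consider a finite probability space with a metric $d$, and write $W_1,W_\infty$ for the associated Wasserstein distances. Let $Q_b$ be the kernel that resamples conditionally on $\mathcal G_b$, and let $(\theta_b)$ be a probability vector. Suppose that for all $x,x'$,
$$\max_bW_\infty(Q_b(x,\cdot),Q_b(x',\cdot))\le d(x,x'),\qquad\sum_b\theta_bW_1(Q_b(x,\cdot),Q_b(x',\cdot))\le(1-\eta)d(x,x').$$
Then $\eta\,\mathrm{Ent}f\le\sum_b\theta_b\mathrm{Ent}(f\mid\mathcal G_b)$. Part (b) of the next lemma is a case of their Theorem 4.

**Lemma 1.** *(a) Let $X_1,\dots,X_m$ be independent nonnegative integer variables with log-concave laws supported on intervals, conditioned on their sum. Give weights $\theta_P\ge0$ to partitions $P$ of the indices. Suppose that any two indices share a group in partitions of total weight at least one. Then*
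$$\mathrm{Ent}f\le\sum_P\theta_P\,\mathrm{Ent}(f\mid\text{the group sums of }P).$$

*(b) Let $\sigma$ be a uniform bijection whose domain is divided into two or more classes. Then $\mathrm{Ent}f$ is at most the sum, over pairs of classes, of $\mathrm{Ent}(f\mid\sigma\text{ outside those two classes})$.*

*(c) For independent random cells, $\mathrm{Ent}f$ is at most the sum, over pairs $\{c,c'\}$ of cells, of $\mathrm{Ent}(f\mid\text{all values, with }c\text{ and }c'\text{ identified})$.*

*Proof.* We use a graph distance. Two states are adjacent if they differ by moving one unit between two coordinates in (a), by a transposition in (b), or in one coordinate in (c).

In each case an adjacent pair has the same conditioning data for $\sigma$-fields of total weight at least one. For these, the two resampled states can be made equal. For the other $\sigma$-fields, they can be kept at distance at most one, as follows. In (b), apply the same random shuffle to both states. In (c), resample the agreeing coordinates identically. In (a), the groups are conditionally independent, and exactly two group sums differ, by $+1$ and $-1$. The law of independent log-concave variables given their sum is stochastically increasing in the sum (Efron, 1965). A monotone coupling therefore leaves a difference of one unit in each of the two groups.

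If the total weight is $\Theta$, the triangle inequality gives the hypotheses of the cited theorem with weights $\theta/\Theta$ and $\eta=1/\Theta$. □

One consequence will be used twice. Suppose that, in the setting of (a), $\mathbf q=\mathbf q_0+\sum_aX_a\mathbf u_a$ for fixed vectors $\mathbf q_0$ and $\mathbf u_a$. Then
$$\mathrm{Ent}f\le\sum_{\{\mathbf u,\mathbf u'\}}\mathrm{Ent}_{\mathbf u-\mathbf u'}f,\tag{5}$$
where the sum is over pairs of distinct values of the $\mathbf u_a$. To see this, use for each pair the partition whose only group of size greater than one is $\{a:\mathbf u_a\in\{\mathbf u,\mathbf u'\}\}$. If there is only one value, then $\mathbf q$ is constant.

**Lemma 2.** *Suppose that counts are exact and that $w(i,j)=a_ib_j$ for $i<j$. For fixed $N$ and any positive diagonal weights, $\mathbf w$ has entropy constant $5L$ for $\mathcal M_{\rm tr}$. For Poisson arrivals, it has entropy constant $T$ for the list $\mathcal M_{\rm P}$ of splits and off-diagonal cycles.*

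*Proof.* **A product representation.** Put $y_0=y_{T+1}=0$, $m_j=\min(y_j,y_{j+1})$ and $d_j=|y_{j+1}-y_j|$. Consider first the off-diagonal individuals. In interval $j$, births minus deaths equals $y_{j+1}-y_j$. If $r_j$ is the smaller of these two numbers, the larger is $r_j+d_j$, and $m_j-r_j$ individuals live through the whole interval.

Place the following objects in interval $j$:

- $m_j$ *joints*, each with a left end and a right end;
- $y_{j+1}-m_j$ *starts*, each with a right end only;
- $y_j-m_j$ *stops*, each with a left end only.

For each $k$, join the $y_k$ right ends in interval $k-1$ to the $y_k$ left ends in interval $k$ by an independent uniform bijection $\sigma_k$. This creates disjoint *lanes*, each running from a start through joints to a stop. Now cut $r_j$ specified joints in each interval $j$. A resulting piece that runs from interval $i$ to interval $j$ counts as one individual in cell $(i,j)$.

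A given table with these values of $r_j$ arises from exactly
$$\prod_jr_j!\,(r_j+d_j)!\,(m_j-r_j)!\ \Big/\prod_{i<j}q(i,j)!$$
choices of $\sigma$. Indeed, label its individuals and assign them bijectively to the birth points, death points and uncut joints of each interval. This determines $\sigma$, and each $\sigma$ is obtained once for every relabeling within cells.

The target weight of the table is proportional to $\prod_j(a_jb_j)^{r_j}/\prod_{i<j}q(i,j)!$, where $r_0=r_T=0$. We therefore obtain the Poisson posterior by choosing the cuts independently of $\sigma$, with independent $r_j$ satisfying
$$\Pr(r_j=r)\propto\frac{(a_jb_j)^r}{r!\,(r+d_j)!\,(m_j-r)!}.$$
The generating function of this law is proportional to the Laguerre polynomial $L_{m_j}^{(d_j)}(-a_jb_jx)$, whose zeros in $x$ are real and negative. So $r_j$ is a sum of $m_j$ independent Bernoulli variables. Attach one of these coins to each joint, and let it decide whether the joint is cut.

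For fixed $N$, add independent variables $q(j,j)\sim\mathrm{Poisson}(w(j,j))$. Regard each as the only coordinate of a new lane, located in interval $j$. Let $X$ be the vector of all coins and diagonal counts. Then $|\mathbf q|$ is a constant plus $\sum_aX_a$, so fixing $N$ amounts to conditioning $X$ on its sum. In both models $X$ is independent of $\sigma$, and tensorization gives
$$\mathrm{Ent}f\le\sum_k\mathrm{Ent}(f\mid\text{all but }\sigma_k)+\mathrm{Ent}(f\mid\sigma).\tag{6}$$

**The bijections.** Given everything but $\sigma_k$, each right end that it joins has a known birth interval, and each left end has a known death interval. Apply Lemma 1(b) with birth intervals as classes. Then apply it to the inverse of the remaining bijection, with death intervals as classes. (If there is a single class at either stage, the table is constant.) What remains free is a $2\times2$ subtable with fixed margins. Thus the $k$th term of (6) is at most the sum of $\mathrm{Ent}_{\mathbf z}f$ over the cycles with $i<i'<k\le j<j'$. Each cycle is used for at most $T$ values of $k$.

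**The coins, with Poisson arrivals.** Fix $\sigma$ and tensorize over intervals. The coins in interval $j$ lie on different lanes. Given all other coins, each of them contributes a known split in $\mathcal U_j$ when its joint is cut, and these contributions add. Tensorize again, grouping the coins by their split. This bounds $\mathrm{Ent}(f\mid\sigma)$ by the sum of $\mathrm{Ent}_{\mathbf s}f$ over all splits, which proves the Poisson claim.

**The coins, with fixed $N$.** Fix $\sigma$ and apply Lemma 1(a) with two families of partitions. All groups not mentioned are singletons.

First, for each $j<j'$, give weight one to the partition that pairs the joints in intervals $j$ and $j'$ of every lane having both. Given the group sums, these pairs are independent. A pair with sum one has two states. They add known vectors $\mathbf u\in\mathcal U_j$ and $\mathbf u'\in\mathcal U_{j'}$, respectively, to the table in which both joints are uncut. Tensorize over the values of $(\mathbf u,\mathbf u')$. The term for this partition is then at most $\sum_{\mathbf u\in\mathcal U_j,\mathbf u'\in\mathcal U_{j'}}\mathrm{Ent}_{\mathbf u-\mathbf u'}f$.

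Second, for each $j\le j'$, color the lanes red or blue, and spread a total weight of four evenly over all colorings. For a given coloring, form one group from the red coordinates in interval $j$ and the blue coordinates in interval $j'$. This group has at most one coordinate in each lane, so its coordinates act additively on the table. By (5), its term is at most the sum of $\mathrm{Ent}_{\mathbf u-\mathbf u'}f$ over pairs in $\mathcal U_j\cup\mathcal U_{j'}$.

The first family covers two coordinates of the same lane with weight one. The second covers two coordinates of different lanes with weight at least one. Hence the lemma applies. A pair $\{\mathbf u,\mathbf u'\}$ receives total weight at most $5$ if its members lie in different sets $\mathcal U_j$, and at most $4L$ otherwise. Adding the contribution of the bijections gives at most $5L$. □

**Lemma 3.** *For noisy counts, there are positive weights on the types that have entropy constant $L$ for $\mathcal M_{\rm pair}$.*

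*Proof.* Give each individual a *proposed* cell and a detection set $H$. Its actual cell is the proposed one if that cell crosses every $k\in H$, and is $(0,T)$ otherwise. Let the weight of the type $(c,H)$ be the number of proposals that lead to $c$ under $H$. These weights are positive.

With these weights, (3) is obtained by choosing the proposals uniformly and, for each $k$, choosing a uniform set of $y_k$ detected individuals. All these choices are independent. Tensorize over $T+1$ blocks: the proposals, and each of the $T$ detected sets.

Given all the detected sets, the actual cells are independent. Lemma 1(c) bounds this term by $\sum_{\mathbf z\in\mathcal M_{\rm pair}}\mathrm{Ent}_{\mathbf z}f$.

Given everything but the $k$th set, the indicators of detection at survey $k$ are fair coins conditioned on their sum. Switching on an indicator adds a known vector $\mathbf e_{0T}-\mathbf e_c$ to the table, where $c=(0,T)$ is allowed. Differences of distinct such vectors are pair moves. So (5) bounds each of the other $T$ terms by the same sum. □

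### 4.4. Changing the Weights

We say that $\mathbf w$ *has covariance bound $K$ on a set $J$ of types* if
$$\mathrm{Var}\langle\boldsymbol\phi,\mathbf x\rangle\le K\sum_c\phi_c^2\,\mathbb Ex_c\tag{7}$$
holds under every $\nu_{\mathbf w,\mathbf g}$, for every $\boldsymbol\phi$ supported on $J$.

**Lemma 4.** *For fixed $N$ and exact counts, all positive weights have covariance bound $48L^2$ on the set of all types. For noisy counts, the same holds with a bound that depends only on $T$.*

*Proof.* **Rounding.** We first find an integer $D$, at least the number of types, with the following property. For every integer $\mathbf d\in\ker G$ there is an integer $\mathbf h\in\ker G$ such that
$$\text{each }h_c\text{ lies between }0\text{ and }d_c,\qquad\|\mathbf h-\mathbf d/4\|_1\le3D.\tag{8}$$
Some such $D$ exists for any $G$. There is a finite set of integer kernel vectors of which every $\mathbf d$ is a nonnegative integer combination without sign cancellation (Graver, 1975). Divide the coefficients by four and round down. This is enough for noisy counts.

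For exact counts we show that $D=L^2$ works. View cell $(i,j)$ as an arc from $i$ to $j$. Then $\ker A$ is the space of circulations on $L$ vertices. An integer circulation is a sum, without sign cancellation, of signed simple cycles. Each such cycle has at most $L$ nonzero entries, all equal to $\pm1$. Call the sum of a vector's entries its *total*.

The circulations lying entrywise between $\lfloor\mathbf d/4\rfloor$ and $\lceil\mathbf d/4\rceil$ form an integral polytope. It contains $\mathbf d/4$, whose total is zero, so it has an integer point with total at most zero and one with total at least zero. Pass from the first to the second by adding the cycles of their difference. We stay in the polytope and meet a point $\mathbf h_0$ whose total $t$ satisfies $|t|\le L$.

Decompose $\mathbf h_0$ into cycles, and take a smallest subcollection with total $t$. It can be ordered so that its partial totals stay in $[-L,L]$: while terms of both signs remain, choose one that opposes the current total. By minimality the partial totals are distinct, so the subcollection has at most $2L$ cycles. Removing it from $\mathbf h_0$ gives a circulation $\mathbf h$ of total zero that satisfies (8).

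**Two copies.** Let $\mathbf x,\mathbf x'$ be independent samples, and condition on $\mathbf n=\mathbf x+\mathbf x'$. The difference $\mathbf d=\mathbf x-\mathbf x'$ has law
$$P(\mathbf d)\propto\prod_c\binom{n_c}{(n_c+d_c)/2}$$
on the vectors in $\ker G$ with $|d_c|\le n_c$ and $d_c\equiv n_c\pmod 2$. Write $\|\mathbf d\|^2=\sum_{c:n_c>0}d_c^2/n_c$.

Choose $\mathbf h$ by (8), and put $\boldsymbol\rho=\mathbf h-\mathbf d/4$ and $\tilde{\mathbf d}=\mathbf d-2\mathbf h=\mathbf d/2-2\boldsymbol\rho$. Then $\tilde{\mathbf d}$ lies in the support of $P$, and $|\tilde d_c|\le|d_c|$. Hence
$$\|\tilde{\mathbf d}\|^2\le\sum_{c:n_c>0}\frac{|d_c|}{n_c}\Big(\frac{|d_c|}2+2|\rho_c|\Big)\le\frac{\|\mathbf d\|^2}2+6D.$$
For $0\le u\le n-2$ with $u\equiv n\pmod2$,
$$\binom n{(n+u)/2}\Big/\binom n{(n+u+2)/2}=\frac{n+u+2}{n-u}\ge\exp\frac{2(u+1)}{n+1}\ge\exp\frac{(u+2)^2-u^2}{4n}.$$
Telescoping in each coordinate gives $P(\mathbf d)\le P(\tilde{\mathbf d})\exp(3D/2-\|\mathbf d\|^2/8)$.

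Now $\mathbf d=2\tilde{\mathbf d}+4\boldsymbol\rho$, and $4\boldsymbol\rho$ is an integer vector of $\ell_1$ norm at most $12D$. So each $\tilde{\mathbf d}$ has at most $2^D\binom{13D}D\le71^D$ preimages. It follows that $\mathbb E[\exp(\|\mathbf d\|^2/8)\mid\mathbf n]\le\exp(6D)$. Jensen's inequality gives $\mathbb E[\|\mathbf d\|^2\mid\mathbf n]\le48D$. By Cauchy–Schwarz,
$$2\,\mathrm{Var}\langle\boldsymbol\phi,\mathbf x\rangle=\mathbb E\langle\boldsymbol\phi,\mathbf d\rangle^2\le48D\sum_c\phi_c^2\,\mathbb En_c,$$
which is (7) with $K=48D$. □

**Lemma 5.** *Suppose that $\mathbf w^0\le\mathbf w\le R\mathbf w^0$.*

*(a) Suppose that all weights between $\mathbf w^0$ and $\mathbf w$ have covariance bound $K$ on $J=\{c:w_c\ne w_c^0\}$. If $\mathbf w^0$ has variance constant $C$, then $\mathbf w$ has variance constant $R^KC$.*

*(b) Suppose that all positive weights have covariance bound $K$ on the set of all types. If $\mathbf w^0$ has entropy constant $C$, then $\mathbf w$ has entropy constant $R^KC$.*

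*Proof.* Draw $\mathbf x\sim\nu_{\mathbf w,\mathbf g}$. Reveal each individual of type $c$ after an independent exponential time of rate $\gamma_c=\log(w_c/w^0_c)\le\log R$. Let $\mathbf o_\tau$ count the individuals revealed by time $\tau\in[0,1]$. Given the history, the hidden part $\mathbf x-\mathbf o_\tau$ has law
$$\mu=\nu_{\mathbf v,\ \mathbf g-G\mathbf o_\tau},\qquad v_c=w_c\exp(-\gamma_c\tau).$$
Below, $x_c$ denotes a hidden count. Put $m_c=\mathbb E_\mu x_c$, $F=\mathbb E_\mu f$ and $F_c=\mathbb E_\mu[fx_c]/m_c$, omitting types with $m_c=0$. The process $F$ is a martingale that jumps to $F_c$ at rate $\gamma_cm_c$. For smooth $\Phi$, therefore,
$$\frac d{d\tau}\mathbb E\Phi(F)=\mathbb E\sum_c\gamma_cm_c\big[\Phi(F_c)-\Phi(F)-\Phi'(F)(F_c-F)\big].\tag{9}$$

For (a), take $\Phi(t)=t^2$. Let $\phi_c=F_c-F$ on $J$, with $\phi_c=0$ elsewhere, and let $V=\sum_cm_c\phi_c^2$. By (7),
$$V=\mathrm{Cov}_\mu(f,\langle\boldsymbol\phi,\mathbf x\rangle)\le\sqrt{KV\,\mathrm{Var}_\mu f}.$$
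So (9) is at most $K\log R\cdot\mathrm{Var}(f\mid\mathbf o_\tau)$.

For (b), take $\Phi(t)=t\log t$. By continuity we may assume $f>0$. For positive $\mathbf u$, let $\Lambda(\mathbf u)=\log\mathbb E_\mu\prod_cu_c^{x_c/K}$. Its Hessian has entries
$$\frac{\mathrm{Cov}(x_c,x_{c'})-K\,1\{c=c'\}\,\mathbb Ex_c}{K^2u_cu_{c'}},$$
computed with the weights $v_cu_c^{1/K}$. By (7), $\Lambda$ is concave, so $\Lambda(\mathbf u)\le\sum_cm_c(u_c-1)/K$. The variational formula for entropy now gives
$$\mathrm{Ent}_\mu f\ge\mathbb E_\mu\Big[f\sum_c\frac{x_c\log u_c}K\Big]-F\Lambda(\mathbf u)\ge\frac1K\sum_cm_c\big[F_c\log u_c-F(u_c-1)\big].$$
Choosing $u_c=F_c/F$ shows that (9) is at most $K\log R\cdot\mathrm{Ent}(f\mid\mathbf o_\tau)$.

In either case the conditional variance or entropy equals $\mathbb E\Phi(f)-\mathbb E\Phi(F)$. Integrating over $[0,1]$, we find that it shrinks by at most a factor $R^K$. At time one the hidden individuals have weights $\mathbf w^0$. Apply the assumed inequality conditionally on $\mathbf o_1$, and then use monotonicity. □

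*Proof of Theorem 1.* For (i), let $\mathbf w^0$ equal $a_ib_j$ off the diagonal and $\mathbf p$ on it. Lemmas 2, 4 and 5(b), with $R=\kappa$, give the stated constant.

For (ii), take the weights of Lemma 3. Since the total is fixed, multiplying all weights by a constant does not change (3). We can therefore arrange $\mathbf w^0\le\mathbf w\le R\mathbf w^0$, with $R$ depending only on $T$, $\mathbf p$ and $\alpha$. Lemmas 4 and 5(b) again give (4).

Let $Q$ be the sampler's transition operator, which is self-adjoint. By convexity, the chain rule and (4),
$$\mathrm{Ent}(Qf)\le\mathrm{Ent}f-\frac1{|\mathcal M|}\sum_{\mathbf z}\mathrm{Ent}_{\mathbf z}f\le\Big(1-\frac1{C|\mathcal M|}\Big)\mathrm{Ent}f.$$
Every feasible table has joint probability at least $\omega^N$ with $\mathbf y$. Hence the initial relative entropy is at most $N\log(1/\omega)$. Pinsker's inequality gives the mixing bound. □

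### 4.5. General Lifespans in the Poisson Model

When $\kappa>1$, the constant in Theorem 1(i) is exponential in $T^2$. With Poisson arrivals we can make it polynomial in $T$. The list $\mathcal M_{\rm P}$ from Lemma 2 has $O(T^4)$ moves.

**Theorem 2.** *Suppose that arrivals are Poisson, counts are exact, and (1) holds. For all $\lambda$ and $\mathbf y$, the Gibbs sampler with moves $\mathcal M_{\rm P}$ has relaxation time at most*
$$t_*=|\mathcal M_{\rm P}|\,T\,(2T)^{(1+4\kappa)\log_2\kappa}.$$
*Started at a posterior mode, it is within total variation distance $\varepsilon$ after $\lceil t_*(T^2\log(1+\max_ky_k)+\log(1/\varepsilon))\rceil$ steps.*

In particular, the bound is polynomial in $T$ for any fixed lifespan law and window as in (2). The key is a covariance bound at a single survey that does not depend on $T$.

**Lemma 6.** *Suppose that arrivals are Poisson and counts are exact. If $a_ib_j\le v(i,j)\le\kappa a_ib_j$ on the cells crossing $k$, then $\mathbf v$ has covariance bound $1+4\kappa$ on those cells.*

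*Proof.* **Diagrams.** A *diagram* consists of arcs labeled $1,\dots,n$, for some $n$, with the following data.

- Each arc has a cell $(i,j)$ and a sign. It runs from $i$ to $j$ if positive and from $j$ to $i$ if negative.
- A permutation gives each arc a successor that begins where the arc ends. Its cycles are called *trails*.
- Each arc that crosses $k$, called a *crossing arc*, is either marked or unmarked.

We require that exactly $2y_l$ arcs cross each survey $l$. Since trails are closed, half of these have each sign.

A marked arc has weight $a_ib_j$, an unmarked crossing arc has weight $v(i,j)-a_ib_j$, and any other arc has weight $v(i,j)$. Choose a diagram with probability proportional to the product of its arc weights divided by $n!\prod_j(\deg(j)/2)!$, where $\deg(j)$ counts the arcs incident to $j$.

Let $\mathbf q$ and $\mathbf q'$ be the tables of positive and negative arcs. Given these tables, there are $n!/\prod_cq_c!\,q'_c!$ labelings and $\prod_j(\deg(j)/2)!$ choices of successors. So $\mathbf q$ and $\mathbf q'$ are independent samples from $\nu_{\mathbf v,\mathbf y}$. Given everything but the marks, crossing arcs are marked independently, each with probability at least $1/\kappa$.

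For a crossing arc $x$, let $Y_x$ be its sign times the value of $\boldsymbol\phi$ on its cell. Then
$$2\,\mathrm{Var}\langle\boldsymbol\phi,\mathbf q\rangle=\mathbb E\Big(\sum_xY_x\Big)^2,\qquad\mathbb E\sum_xY_x^2=2\sum_c\phi_c^2\,\mathbb Eq_c.\tag{10}$$

**Cancellation.** Fix $x$, and consider the other arcs on its trail. Let $x^+$ be the first marked positive arc met when going forward from $x$. Let $x^-$ be the first marked negative arc met when going backward. Call $x$ *enclosed* if both exist and $x^+$ precedes $x^-$ when going forward from $x$. In that case let $\mathcal N(x)$ be the stretch from $x^-$ through $x$ to $x^+$, including its ends. Otherwise let $\mathcal N(x)$ be the whole trail.

Define a map on diagrams as follows. Reverse every trail not containing $x$, which changes the signs of its arcs. If $x$ is enclosed, let $x^+$ and $x^-$ have cells $(i,j)$ and $(i',j')$. The rest of their trail, outside $\mathcal N(x)$, is a possibly empty walk from $j$ to $j'$. Reverse that walk, and give $x^+$ and $x^-$ the cells $(i,j')$ and $(i',j)$.

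The result is a diagram with the same degrees and the same number of arcs across each survey. Its weight is unchanged, because $a_ib_j\cdot a_{i'}b_{j'}=a_ib_{j'}\cdot a_{i'}b_j$. The map preserves whether $x$ is enclosed and the labels $x^\pm$, so it is an involution. It fixes $Y_x$ and the set $\mathcal N(x)$, and it negates $Y_{x'}$ for every $x'\notin\mathcal N(x)$. Therefore
$$\mathbb E\Big(\sum_xY_x\Big)^2=\mathbb E\sum_x\sum_{x'\in\mathcal N(x)}Y_xY_{x'},\tag{11}$$
where all sums are over crossing arcs.

**The remaining terms.** Condition on everything but the marks. The crossing arcs of a trail alternate in sign. If $x'\in\mathcal N(x)$ and $x'\ne x$, then at least one of two events occurs:

- all positive crossing arcs strictly between $x$ and $x'$, going forward, are unmarked;
- all negative crossing arcs strictly between $x$ and $x'$, going backward, are unmarked.

If $x'$ is the $r$th crossing arc from $x$ in the relevant direction, the event has probability at most $(1-1/\kappa)^{\lfloor(r-1)/2\rfloor}$. For fixed $r$ and direction, Cauchy–Schwarz on each trail bounds the sum of $|Y_xY_{x'}|$ by $\sum_xY_x^2$. Since $\sum_{r\ge1}(1-1/\kappa)^{\lfloor(r-1)/2\rfloor}=2\kappa$, the right side of (11) is at most $(1+4\kappa)\,\mathbb E\sum_xY_x^2$. The lemma follows from (10). □

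*Proof of Theorem 2.* Absorb $\lambda$ into the $a_i$. Define the *level* of a survey $k$ as the exponent of $2$ in $k$. There are $h\le\log_2(2T)$ levels, and any two surveys of equal level are separated by one of higher level. Hence the surveys crossed by a cell include a unique one of highest level, which we call the cell's *pivot*.

Let $\mathbf w^\ell$ equal $a_ib_j$ on cells whose pivot has level at least $\ell$, and $\lambda p(i,j)$ on the others. Then $\mathbf w^h=\lambda\mathbf p$, and $\mathbf w^0$ has variance constant $T$ by Lemma 2. We claim that every $\mathbf v$ between $\mathbf w^\ell$ and $\mathbf w^{\ell+1}$ has covariance bound $1+4\kappa$ on the cells whose pivot has level $\ell$.

Let $k$ be a survey of level greater than $\ell$. All cells crossing $k$ have weight $a_ib_j$, and they form a rectangular subtable. By conservation in each interval, its row sums $r_i$ are determined by $\mathbf y$ and the cells to the left of $k$. Its column sums $s_j$ are determined by $\mathbf y$ and the cells to the right. Both add up to $y_k$. Summing the weights over the subtable gives
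$$y_k!\prod_{i<k}\frac{a_i^{r_i}}{r_i!}\prod_{j\ge k}\frac{b_j^{s_j}}{s_j!},$$
where a factor is zero if its sum is negative. This expression factorizes, so the cells to the left of $k$ are independent of those to the right.

It follows that the parts of $\langle\boldsymbol\phi,\mathbf q\rangle$ belonging to different pivots of level $\ell$ are uncorrelated. Lemma 6 bounds the variance of each part, which proves the claim.

Now apply Lemma 5(a) once for each level. This shows that $\lambda\mathbf p$ has variance constant
$$T\kappa^{(1+4\kappa)h}\le T(2T)^{(1+4\kappa)\log_2\kappa}.$$
The sampler is an average of orthogonal projections, so its eigenvalues are nonnegative. From a table of posterior probability $\pi_0$, its distance after $t$ steps is therefore at most $\pi_0^{-1/2}\exp(-t/t_*)$. There are at most $(1+\max_ky_k)^{T^2}$ feasible tables, so a mode has $\pi_0\ge(1+\max_ky_k)^{-T^2}$. □

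## 5. Necessity of Degree Three

The moves of Winner et al. have degree at most two. No such moves can satisfy Theorem 1(i), however they are selected and however long the steps are.

**Theorem 3.** *Fix $T\ge5$ and positive cell probabilities. Let $\alpha=1$, $N=2n+1$ and $\mathbf y=(n,n,0,n,n,0,\dots,0)$. Suppose that a Markov chain preserves the posterior, and that each of its steps is an integer multiple of a move of degree at most two. Then $t_{\rm mix}(1/4)=\Omega(N)$.*

*Proof.* No individual crosses survey $3$. The feasible tables are $n(\mathbf e_{02}+\mathbf e_{35})+\mathbf u$, where $\mathbf u$ is $\mathbf s_{012}$, $\mathbf s_{345}$, or some $\mathbf e_{jj}$. Their posterior weights are proportional to
$$\frac{n\,p(0,1)p(1,2)}{p(0,2)},\qquad\frac{n\,p(3,4)p(4,5)}{p(3,5)},\qquad p(j,j).$$
The first two tables differ by a vector with six entries equal to $\pm1$, so the chain cannot step between them. Start at whichever has posterior probability at most $1/2$. At stationarity the flow out of this table equals the flow into it, which is at most the total mass of the diagonal tables. The probability of leaving in one step is therefore at most $c/n$, where $c$ depends only on $\mathbf p$. After $t$ steps the distance to the posterior is at least $1/2-ct/n$. □

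## 6. Conclusion

For any fixed model with positive cell probabilities, the hidden table can be sampled in $O(\log N)$ Gibbs steps, whatever the data. Noisy counts need only pair moves. Exact counts need moves of degree three in the worst case, and transfer moves suffice. With exact counts, the bound is polynomial in the number of surveys for exponential lifespans. For Poisson arrivals and a start at a mode, it is polynomial for every bounded $\kappa$. We have not proved polynomial dependence on $T$ for noisy counts, or for fixed $N$ with $\kappa>1$, and we have not optimized the exponents.
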